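# What a Prefix Mask Enforces: Sharp Overshoot of Cumulative Trust Regions in LLM Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** CPPO (Mao et al., 2026) masks a token once the divergence accumulated up to it exceeds a budget. Its policy-improvement bound assumes that every prefix stays within that budget. We ask whether training with the mask delivers this assumption. It does not, even with tabular parameters and infinitesimal steps, where a token-level mask is exact.

We determine the worst-case overshoot on long responses. Suppose that token divergences grow at speeds within a factor $\kappa$ of each other, and that the token-level threshold is loose. For constant speeds the overshoot factor is exactly $1+\mathcal W((\kappa-1)/e)\sim\ln\kappa$, where $\mathcal W$ is the Lambert function. For speeds that vary during training it is an explicit constant asymptotic to $\sqrt{\kappa/2}$. For constant speeds and uniform position weights we obtain the exact factor at every threshold.

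No mask that reads only the prefix and is inactive inside the trust region improves these factors. Adding one reverse cumulative maximum to the mask removes the overshoot.

## 1 Introduction

Trust-region methods justify a surrogate objective by keeping the target policy $\pi$ near the rollout policy $\mu$ (Schulman et al., 2015). In LLM training, the constraint is usually implemented by masking gradient terms. PPO tests the sampled ratio (Schulman et al., 2017), and DPPO tests the next-token divergence (Qi et al., 2026). CPPO also tests a weighted sum of divergences over the prefix (Mao et al., 2026).

A prefix test differs from a token-level test in one respect. **Every token in a prefix contributes to its budget, but that budget stops only the last of them.** This would be harmless if tokens were trained from left to right. They are trained simultaneously. A late token can spend slack that earlier tokens have not yet used, and the earlier tokens can then spend it again.

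We therefore ask which budget the mask actually enforces. Earlier work traces violations of a trust region to shared parameters, an initial mismatch between the policies, or an inaccurate direction test (Wang et al., 2019; Y. Li et al., 2025; Zhou et al., 2026). Our setting excludes all three. To our knowledge, the only guarantee previously available for the trained prefix sums is the one implied by the token-level threshold. At CPPO's fixed hyperparameters, that allows at least ten times the budget.

Our results are as follows.

- We identify the invariant of the mask. The budget holds on the tokens that are still unmasked (Lemma 1).
- We derive sharp overshoot factors from this invariant (Theorem 2). The lower bounds also apply to masks that look $o(T)$ tokens ahead. With uniform weights, CPPO is exactly minimax optimal among causal masks (Theorem 3).
- We give a mask that never leaves the trust region and still spends the largest feasible total divergence (Proposition 4).
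- We give a softmax example in which the expected CPPO update, at the published hyperparameters, produces a policy that violates the CPPO improvement inequality (Proposition 5).

## 2 Preliminaries

### 2.1 The CPPO mask and its guarantee

Consider a response $y_1,\dots,y_T$ with states $s_t$. Write
$$
\rho_t=\frac{\pi(y_t\mid s_t)}{\mu(y_t\mid s_t)},\qquad D_t=D_{\rm TV}\big(\mu(\cdot\mid s_t),\pi(\cdot\mid s_t)\big).
$$
Fix thresholds $0<\delta_b<\delta$ and weights $1=w_1\ge\dots\ge w_T\ge w_{\min}>0$. When $w\equiv1$ we take $w_{\min}=1$. Put
$$
S_t=\sum_{j\le t}w_jD_j,\qquad W_t=\sum_{j\le t}w_j,\qquad b_t=\delta+\delta_bW_{t-1},\qquad K=\frac{\delta}{\delta_b}.
$$
CPPO ascends $\mathbb E_\mu\sum_tM_t\rho_t\hat A_t$, holding the mask fixed when differentiating, where
$$
M_t=\mathbf 1\big[\hat A_t(\rho_t-1)\le0\ \vee\ I_t\big],\qquad I_t:\ w_tD_t\le\delta\ \wedge\ S_t\le b_t. \tag{1}
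$$
The *trust region* $\mathcal C$ is the set of divergence vectors satisfying every $I_t$.

Let $J$ be the expected reward, let $|R|\le\xi$, and let $L'_\mu(\pi)=\mathbb E_\mu[R\sum_t(\rho_t-1)]$. Suppose the weights decrease linearly and $D\in\mathcal C$ on every rollout. Theorem 1 of Mao et al., with their correction for the initial slack, then gives
$$
J(\pi)-J(\mu)\ \ge\ L'_\mu(\pi)-2\xi\frac{\delta}{w_{\min}}(T-1)(T\delta_b+2\delta). \tag{2}
$$

### 2.2 Masked gradient flow

Give each state its own parameters. Start from $\pi=\mu$ and run gradient flow on one response with advantage $\hat A\ne0$. A batch whose responses share no states decouples into such flows.

After time zero, $\hat A(\rho_t-1)>0$, so the mask reduces to $I_t$. The parameters at $s_t$ follow a fixed trajectory, which the mask can only pause. At training time $\tau$ we thus have
$$
D_t(\tau)=\delta_b\,\phi_t\Big(\int_0^\tau M_t\Big), \tag{3}
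$$
where the *growth curve* $\phi_t$ is the unmasked divergence in units of $\delta_b$. We assume that growth curves are continuous, strictly increasing and unbounded, with $\phi_t(0)=0$. Only their values up to the token-level threshold will matter.

Divergences never decrease in this model, so CPPO stops each token permanently. That is, $D_t(\tau)=\delta_b\phi_t(\min\{\tau,\sigma_t\})$, where recursively
$$
\sigma_t=\inf\big\{\tau:\ \delta_bw_t\phi_t(\tau)\ge\min\{\delta,\ b_t-S_{t-1}(\tau)\}\big\}. \tag{4}
$$

A common change of time does not affect the final divergences. For $\kappa>1$ we therefore consider two normalized classes.

- **Constant speeds.** $\mathcal F_{\rm const}(\kappa)$ consists of the curves $\phi(\tau)=v\tau$ with $v\in[1,\kappa]$.
- **Varying speeds.** $\mathcal F_{\rm var}(\kappa)$ consists of the curves whose difference quotients all lie in $[1,\kappa]$.

Every profile of constant speeds is realized by a policy gradient flow when $\delta/w_{\min}<1/2$. Take a binary vocabulary, $\hat A>0$, and parameters $p_t=\pi(y_t\mid s_t)$. Then $\dot p_t=\hat A/\mu(y_t\mid s_t)$, so it suffices to set $\mu(y_t\mid s_t)=1/(2v_t)$.

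### 2.3 Limitations of a prefix test

The flow (4) enforces $w_tD_t\le\delta$ exactly. To see that the prefix budget can fail, take $w\equiv1$. In both examples below the stopping times decrease with $t$, so all earlier tokens are still moving when token $t$ stops.

First, **the initial slack is spent repeatedly.** With equal speeds, token $t$ stops at $D_t=b_t/t$. Hence
$$
S_T=T\delta_b+(\delta-\delta_b)\sum_{t\le T}\frac1t .
$$

Second, **faster late tokens change the average itself.** If $v_t=t$ and $K\ge2$, token $t$ stops at $D_t=2b_t/(t+1)$. The average divergence tends to $2\delta_b$.

To compare CPPO with other designs, allow any measurable gates $M_t(\tau)\in[0,1]$ in (3). A mask has *look-ahead $H$* if $M_t=1$ whenever both inequalities of $I_j$ hold strictly for all $j\le\min\{t+H,T\}$. It is *causal* if $H=0$.

Any rule that reads only $D_1,\dots,D_{t+H}$ and is inactive when all constraints are slack has this property, because the unread divergences might be zero. The mask's behavior is otherwise unrestricted. CPPO and its soft-gate variant are both causal.

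## 3 Overshoot of the prefix budget

We first state the invariant of the mask. We then convert it into sharp bounds, compare CPPO with other causal masks, and give a repair. Proofs are in Appendix B.

### 3.1 The budget on unmasked tokens

**Lemma 1 (Survivor budget).** *Under CPPO, for every $m\le T$ and $\tau\ge0$,*
$$
\sum_{t\le m}w_t\big(\phi_t(\tau)-1\big)\mathbf 1\{\sigma_t>\tau\}\ \le\ K-w_{\min}. \tag{5}
$$

Thus the tokens that are still moving have weighted average divergence at most $\delta_b$, up to one initial slack. A token that stops above this average drops out of the sum, which leaves room for the others to grow.

### 3.2 Sharp overshoot bound

For $B>1$, put $k=\min\{\kappa,B\}$. Let $c(\kappa,B)$ be the unique solution $c\in(1,k)$ of
$$
c+\ln\frac{c-1}{k-1}=k\Big(1-(k/\kappa)^{1/(k-1)}\Big). \tag{6}
$$
The solution exists because the left side increases from $-\infty$ to $k$, while the right side lies in $[0,k)$.

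Let $\tilde c(\kappa)$ be the unique solution $\tilde c>1$ of
$$
(1-1/\tilde c)\,e^{1/\tilde c}=1-1/\kappa. \tag{7}
$$
Finally, write $\bar K=K/w_{\min}$ and $E_m=1+\ln(\kappa W_m/w_{\min})$.

**Theorem 2 (Overshoot).**

*(a) Constant speeds. For curves in $\mathcal F_{\rm const}(\kappa)$, CPPO satisfies, at all times and for all $m$,*
$$
S_m\le c(\kappa,\bar K)\,\delta_bW_m+\delta\big(c(\kappa,\bar K)+E_m\big).
$$
*There are curves in this class for which every mask with look-ahead $H$ reaches*
$$
S_T\ge c(\kappa,K)\,\delta_bW_T-\kappa(H+1)\delta_b .
$$

*(b) Varying speeds. For curves in $\mathcal F_{\rm var}(\kappa)$, CPPO satisfies, at all times and for all $m$,*
$$
S_m\le\tilde c(\kappa)\,\delta_bW_m+2\kappa\delta E_m .
$$
*If $K\ge1+e(\tilde c(\kappa)-1)$, there are curves in this class for which every mask with look-ahead $H$ reaches*
$$
S_T\ge\tilde c(\kappa)\,\delta_bW_T-\kappa(H+1)\delta_b .
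$$

The upper bounds integrate (5) against a suitable clock for training time. The lower bounds come from populations of tokens that keep the survivor budget tight throughout that clock.

By the *overshoot factor* we mean the worst-case value of $S_T/(\delta_bW_T)$ as $T\to\infty$.

**Constant speeds.** For $\kappa\le K$ and any weights, the factor is exactly
$$
1+\mathcal W\Big(\frac{\kappa-1}{e}\Big)=\ln\kappa-\ln\ln\kappa+o(1).
$$
For $w\equiv1$ it is exactly $c(\kappa,K)$, for all $\kappa$ and $K$. At fixed $K$, we have $c(\kappa,K)\to K$ as $\kappa\to\infty$. Without a bound on relative speeds, the prefix test therefore adds nothing to the worst-case factor given by the token-level threshold.

**Varying speeds.** Under the condition in (b), the factor is exactly $\tilde c(\kappa)\sim\sqrt{\kappa/2}$, for any weights. In the extremal example, tokens move slowly and then accelerate shortly before they are masked.

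If the condition fails, the lower bound can be applied with a smaller $\kappa$. For $w\equiv1$ this places the factor between $1+(K-1)/e$ and $\min\{\tilde c(\kappa),K\}$. We do not determine it exactly in that range.

### 3.3 Optimality among causal masks

Theorem 2 shows that a look-ahead of $o(T)$ tokens does not improve the sharp factors. For causal masks, the comparison is exact at every length and needs no bound on speeds.

**Theorem 3 (Minimax optimality).** *Let $w\equiv1$, and run CPPO on any growth curves $\phi_1,\dots,\phi_T$. The curves can be reordered so that, under every causal mask, each token reaches at least the divergence it reached under CPPO in the original order.*

*Consequently, for every class of growth curves and every $T$, CPPO minimizes the worst-case final value of $S_T$ among causal masks.*

### 3.4 A mask that enforces the budget

The remedy is to test every prefix that *contains* the token. Replace $I_t$ in (1) by
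$$
I_t^{\rm suf}:\qquad w_tD_t<\delta\ \ \wedge\ \ \max_{m\ge t}\,(S_m-b_m)<0. \tag{8}
$$
The maxima are computed by one reverse scan of the sums that CPPO already forms. The resulting flow is an instance of progressive filling (Bertsekas and Gallager, 1992).

**Proposition 4 (Exact enforcement).** *For any growth curves and weights, the flow with test (8) stays in $\mathcal C$. Its final value of $S_T$ is the maximum of $S_T$ over $\mathcal C$.*

## 4 Case studies

### 4.1 Size of the overshoot

For their post-trained model, Mao et al. use $\delta=0.15$ and $\delta_b=0.015$, so $K=10$. Table 1 evaluates Theorem 2 at this value.

**Table 1.** Overshoot factor for $K=10$ and $w\equiv1$, rounded to two decimals. An interval is shown where the condition in Theorem 2(b) fails.

| Speed ratio $\kappa$ | 2 | 10 | 30 | 100 | 1000 |
|---|---|---|---|---|---|
| Constant speeds | 1.28 | 2.10 | 2.77 | 3.53 | 4.85 |
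| Varying speeds | 1.30 | 2.55 | 4.20 | 4.31–7.40 | 4.85–10 |

### 4.2 The expected update with softmax policies

In the expected objective, one state can receive advantages of both signs. The first clause of (1) then pulls masked states back toward $\mu$. This does not prevent overshoot.

**Proposition 5 (Softmax example).** *Fix $T$, the weights and the thresholds, with $\delta<w_{\min}$, and let $\varepsilon>0$. There is a problem with rewards $\pm\xi$ and a binary tabular softmax policy with the following property. Gradient flow on the expected CPPO objective with $\hat A=R-J(\mu)$, started at $\mu$, reaches in finite time a policy satisfying*
$$
|w_tD_t-\delta|\le\varepsilon\ \text{ for all $t$ along one response},\qquad
L'_\mu(\pi)\ge2\xi\Big(\sum_t\frac{\delta}{w_t}-\varepsilon\Big).
$$
*This response has $\mu$-probability at least $1-\varepsilon$.*

Take the published values $\delta=0.15$, $\delta_b=0.015$ and $w_{\min}=0.8$, with linear weights and $T=20$. Jensen's inequality gives $\sum_t\delta/w_t\ge10/3$, and the penalty in (2) equals $4.275\,\xi$.

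For small $\varepsilon$, the right side of (2) therefore exceeds $2.38\,\xi$, whereas the left side is at most $2\xi$. The theorem behind (2) is not contradicted: training with the mask has failed to supply its hypothesis.

### 4.3 Order versus heterogeneity

Unequal speeds alone do not produce a constant-factor overshoot.

**Proposition 6 (Stationary speeds).** *Let $w\equiv1$, and let the constant speeds $v_1,v_2,\dots\in[1,\kappa]$ be stationary and ergodic. Under CPPO, the final divergences satisfy $S_T/(\delta_bT)\to1$ almost surely.*

The constant-speed extremal example instead has a slow opening followed by a faster ending. The position profile of divergence growth is therefore the quantity to inspect in a training run.

## 5 Conclusion

A causal prefix mask keeps the unmasked tokens within budget, but it need not keep the response within budget. We computed the resulting overshoot, showed that causal masks cannot improve on it, and removed it with a reverse scan.

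The upper bounds and the repair concern the monotone tabular flow (3) with fixed $\delta_b$. They do not cover shared parameters or states pulled in both directions. We ran no LLM experiments, and the results do not bear on CPPO's reported accuracy. Whether exact enforcement improves accuracy remains an empirical question.

## A Related work

**Enforcement of token-level constraints.** Wang et al. (2019) ask our question for PPO. They show that gradients from other samples can push a clipped ratio farther out of range. Engstrom et al. (2020) observe such violations empirically. Zhou et al. (2026) show that the ratio-based direction test can mispredict the sign of a change in divergence. Neither effect occurs in our binary tabular examples.

**Masks and certificates.** Y. Li et al. (2025) note that masking a token does not undo an existing violation. C. Li et al. (2026) likewise distinguish applying a mask from certifying a sequence-level budget. Mao et al. (2026) bound the cost of a single initial slack, assuming that every prefix test holds. We study the violation that training itself creates from a feasible start, and we determine its size.

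**Online search.** The constant $1+\mathcal W((\kappa-1)/e)$ is the competitive ratio of one-way trading with price ratio $\kappa$ (El-Yaniv et al., 2001). This constant and $\tilde c(\kappa)$ are the large-$k$ limits of the ratios for $k$-max and $k$-min search, respectively (Lorenz et al., 2009). We know of no reduction between those problems and ours, and we do not use their results. Our proofs follow the standard primal–dual pattern of a certificate with a matching extremal instance.

## B Full proofs

### B.1 Survivor budget (Lemma 1)

Fix $\tau$. Set $w_0=1$, $S_0=0$, $b_0=\delta-\delta_b$ and $Y_t=S_t-b_t$. Then $Y_t-Y_{t-1}=w_tD_t-\delta_bw_{t-1}$. We claim that
$$
\mathbf 1\{\sigma_t>\tau\}\,(Y_t-Y_{t-1})\le\min\{Y_t,0\}-\min\{Y_{t-1},0\}.
$$

If $\sigma_t>\tau$, then $Y_t<0$ and the claim is immediate. Otherwise either $Y_t\ge0$ or $w_tD_t=\delta$, and the latter gives $Y_t\ge Y_{t-1}$. In both cases the right side is nonnegative.

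Summed over $t\le m$, the right side is at most $\delta-\delta_b$. Replacing $w_{t-1}$ by $w_t$ on the left adds at most $\delta_b(1-w_{\min})$. Dividing by $\delta_b$ gives (5). ∎

### B.2 Certificates

Fix a class $\mathcal F$ and constants $c$ and $B$. A *clock* is a continuous nondecreasing function $a:\mathcal I\to(0,1]$ with $a(0)=c/\kappa$, where $\mathcal I$ is an interval starting at $0$. Define
$$
\Psi(\phi,x)=\phi(a(x))-\int_0^x\big(\phi(a(y))-1\big)\,dy .
$$
For each class we construct a clock, curves $\psi_x\in\mathcal F$, and an integrable random variable $X\in\mathcal I$. They satisfy the following for all $x\in\mathcal I$.

- **(C1)** $\Psi(\phi,x)\le c$ for all $\phi\in\mathcal F$. For constant speeds we require this only when $\phi(a(x))\le B$.
- **(C2)** $\Psi(\psi_x,x)=c$ and $\psi_x(a(x))\le B$.
- **(C3)** $\mathbb E\big[(\psi_X(a(x))-1)\,\mathbf 1\{X\ge x\}\big]=0$.

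Taking expectations in $\Psi(\psi_X,X)=c$ and using (C3) with Fubini's theorem gives
$$
\mathbb E\,\psi_X(a(X))=c. \tag{9}
$$

**Lemma 7 (Constant speeds).** *For any $B>1$, conditions (C1)–(C3) can be met with $\mathcal F=\mathcal F_{\rm const}(\kappa)$, $c=c(\kappa,B)$, $\mathcal I=[0,c]$ and $a(c)=1$.*

*Proof.* Let $k=\min\{\kappa,B\}$ and $x_0=\ln\frac{k-1}{c-1}$. By (6), $0<x_0\le c$. Define
$$
z(x)=\min\{1+(c-1)e^x,\ k\},\qquad
a(x)=\begin{cases}z(x)/\kappa,&0\le x\le x_0,\\[2pt]
\big(1-\frac{c-x}{k}\big)^{k-1},&x_0\le x\le c,\end{cases}
$$
and let $v(x)=z(x)/a(x)$. Equation (6) says that the two formulas for $a$ agree at $x_0$. Thus $a$ increases strictly from $c/\kappa$ to $1$, and $v(x)\in[k,\kappa]$.

We claim that
$$
a(x)-\int_0^xa(y)\,dy=\frac{c-x}{v(x)}. \tag{10}
$$
On $[0,x_0]$, direct integration shows that both sides equal $(c-x)/\kappa$. On $[x_0,c]$ the right side is $(c-x)a(x)/k$. There the two sides have equal derivatives, because $(k-c+x)a'=(k-1)a$.

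For $\phi(\tau)=\nu\tau$, identity (10) gives
$$
\Psi(\phi,x)=x+(c-x)\,\frac{\nu}{v(x)} .
$$
If $\nu\le\kappa$ and $\nu a(x)\le B$, then $\nu\le v(x)$ on both branches. This proves (C1). Put $\psi_x(\tau)=v(x)\tau$ for $x<c$, and $\psi_c(\tau)=\tau$. Then (C2) follows from the same formula.

Define $X\in[0,c]$ by
$$
\Pr(X\ge x)=n(x):=\exp\Big(-\int_0^x\frac{a'(y)}{a(y)(z(y)-1)}\,dy\Big).
$$
Its only atom is at $c$. Let $V(x)=n(c)-\int_x^cv\,n'$, which is the expectation of the speed of $\psi_X$ times $\mathbf 1\{X\ge x\}$. Since $na'/a=-(z-1)n'$, we have
$$
(n/a)'=zn'/a=vn'=V' .
$$
Also $V(c)=n(c)/a(c)$. Hence $aV=n$, which is (C3). ∎

**Lemma 8 (Varying speeds).** *Conditions (C1)–(C3) can be met with $\mathcal F=\mathcal F_{\rm var}(\kappa)$, $c=\tilde c(\kappa)$, $B=1+e(c-1)$, $\mathcal I=[0,\infty)$ and $1-a(x)\le e^{-x/\kappa}$.*

*Proof.* Put $\lambda=1/c$ and $q=1-1/\kappa$. Equation (7) reads $qe^{-\lambda}=1-\lambda$. Therefore
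$$
\eta:=q\int_0^1e^{-\lambda r}\,dr=1-c/\kappa\in(0,1).
$$

*Step 1: the clock.* Let $u$ be the bounded solution of
$$
u(x)=1\quad(x<0),\qquad u(x)=q\int_0^1e^{-\lambda r}u(x-1+r)\,dr\quad(x\ge0). \tag{11}
$$
The associated map is a contraction in the supremum norm with constant $\eta$. It preserves nonincreasing $[0,1]$-valued functions. So $u$ exists, is nonincreasing and nonnegative, and has $u(0)=\eta$. Iterating $u(x)\le\eta\,u(x-1)$ gives $u(x)\le\eta^x\le e^{-x/\kappa}$.

Write (11) as $u(x)=q\int_{x-1}^xe^{-\lambda(y-x+1)}u(y)\,dy$. This shows that $u$ is Lipschitz on $[0,\infty)$, and that almost everywhere there
$$
u'(x)=u(x)-q\,u(x-1). \tag{12}
$$
Set $a=1-u$. Then $a(0)=c/\kappa$, and $a$ vanishes on the negative axis.

*Step 2: condition (C1).* For $\phi\in\mathcal F_{\rm var}(\kappa)$, the two speed bounds give
$$
\begin{aligned}
\Psi(\phi,x)&=x+\int_{x-1}^x\big[\phi(a(x))-\phi(a(y))\big]dy-\int_{-\infty}^{x-1}\phi(a(y))\,dy\\
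&\le x+\kappa\int_{x-1}^x\big[a(x)-a(y)\big]dy-\int_{-\infty}^{x-1}a(y)\,dy=:F(x).
\end{aligned}
$$
We have $F(0)=\kappa a(0)=c$. By (12), almost everywhere,
$$
F'(x)=1+\kappa a'(x)-\kappa a(x)+(\kappa-1)a(x-1)=0 .
$$
Since $F$ is locally Lipschitz, $F\equiv c$.

*Step 3: condition (C2).* Equality holds in Step 2 for
$$
\psi_x(\tau)=\tau+(\kappa-1)\big(\tau-a(x-1)\big)^+ .
$$
Moreover $\psi_x(a(x))=1+h(x)$, where $h(x)=\kappa\big(q\,u(x-1)-u(x)\big)$.

On $[0,1)$, equation (12) gives $h'=h$, and $h(0)=c-1$. Hence $h\le e(c-1)$ there. For $x\ge1$, the function $h$ satisfies the integral equation in (11), so $h(x)\le\eta\sup_{[0,\infty)}h$. As $h$ is bounded and $\eta<1$, its supremum over $[0,\infty)$ equals its supremum over $[0,1)$. Thus $\psi_x(a(x))\le B$.

*Step 4: condition (C3).* Let $X$ be exponential with rate $\lambda$. By memorylessness and (11),
$$
\begin{aligned}
\mathbb E\big[\psi_X(a(x))-1\mid X\ge x\big]
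&=-u(x)+\kappa q\lambda\int_0^1e^{-\lambda r}\big[u(x-1+r)-u(x)\big]dr\\
&=u(x)\big[-1+\kappa\lambda(1-\eta)\big]=0 .
\end{aligned}
$$
This proves (C3). ∎

### B.3 Upper bounds in Theorem 2

For part (a), use Lemma 7 with $B=\bar K$. This is allowed because $\phi_t(\sigma_t)\le\bar K$. For part (b), use Lemma 8.

*Step 1: growth up to time $a(\bar x)$.* Fix $\bar x\in\mathcal I$. Every token satisfies
$$
\phi_t\big(\min\{\sigma_t,a(\bar x)\}\big)\le c+\int_0^{\bar x}\big(\phi_t(a(y))-1\big)\mathbf 1\{\sigma_t>a(y)\}\,dy .
$$
Indeed, if $\sigma_t\le a(0)=c/\kappa$, the left side is at most $c$ and the integral vanishes. Otherwise apply (C1) at the least $x$ with $a(x)=\sigma_t$, or at $\bar x$ if $\sigma_t>a(\bar x)$.

Multiplying by $w_t$, summing and using Lemma 1 gives
$$
S_m(a(\bar x))/\delta_b\le cW_m+K\bar x. \tag{13}
$$

*Step 2: growth after time $1$.* Since $\phi_t(\tau)\ge\tau$, all tokens stop by time $\bar K$. Let $\tau>1$.

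For constant speeds, $\phi_t(\tau)-1\ge v_t(\tau-1)$. By Lemma 1, $S_m/\delta_b$ then grows at rate at most $\min\{\kappa W_m,\,K/(\tau-1)\}$. Its total growth after time $1$ is at most
$$
\int_0^{\bar K}\min\{\kappa W_m,\,K/r\}\,dr=KE_m .
$$

For varying speeds, $\phi_t(\tau)-1\ge\tau-1$. So the moving tokens have total weight at most $\min\{W_m,\,K/(\tau-1)\}$. Their total growth after time $1$ is at most $\kappa KE_m$.

*Step 3: conclusion.* For (a), take $\bar x=c$, so that $a(\bar x)=1$. Steps 1 and 2 give the stated bound.

For (b), take $\bar x=\kappa\ln W_m$. Then $1-a(\bar x)\le1/W_m$, so $S_m/\delta_b$ grows by at most $\kappa$ between times $a(\bar x)$ and $1$. The total excess over $cW_m$ is at most
$$
\kappa K\ln W_m+\kappa+\kappa KE_m\le2\kappa KE_m .
$$
Multiplying by $\delta_b$ gives the stated bound. ∎

### B.4 Lower bounds in Theorem 2

For part (a), use Lemma 7 with $B=K$. For part (b), use Lemma 8, where $B\le K$ by assumption.

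*Step 1: order the population.* For $p\in(0,1]$, let $X(p)=\sup\{x:\Pr(X\ge x)\ge p\}$. This is nonincreasing in $p$, and has the law of $X$ when $p$ is uniform. Put $\chi_p=\psi_{X(p)}$ and $\alpha(p)=a(X(p))$, with $\alpha(0)=1$. Then
$$
\int_0^p\chi_r(\alpha(p))\,dr=p,\qquad \chi_p(\alpha(p))\le K,\qquad \int_0^1\chi_r(\alpha(r))\,dr=c. \tag{14}
$$
The first identity is (C3) when $X(p)$ is not an atom. On the atom of Lemma 7, its integrand equals $1$. The other two statements are (C2) and (9).

*Step 2: discretize.* Let $p_t=W_t/W_T$, and let $\phi_t$ be the average of $\chi_r$ over $r\in(p_{t-1},p_t]$. Both classes are closed under averaging. By (14) and monotonicity, whenever $j\le m$ and $\tau<\alpha(p_m)$,
$$
\phi_j(\tau)<K,\qquad \delta_b\sum_{i\le j}w_i\phi_i(\tau)\le\delta_bW_j<b_j .
$$
Every mask has $D_i(\tau)\le\delta_b\phi_i(\tau)$. Hence the tests $I_1,\dots,I_m$ hold strictly before time $\alpha(p_m)$.

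*Step 3: sum the divergences.* Let $t^+=\min\{t+H,T\}$. By Step 2, a mask with look-ahead $H$ leaves token $t$ unmasked until time $\alpha(p_{t^+})$. The curves are $\kappa$-Lipschitz, so at time $1$,
$$
\frac{S_T}{\delta_b}\ge W_T\int_0^1\chi_r(\alpha(r))\,dr-\kappa\sum_tw_t\big(\alpha(p_{t-1})-\alpha(p_{t^+})\big).
$$
Each increment $\alpha(p_{i-1})-\alpha(p_i)$ appears in the last sum at most $H+1$ times, with weights at most $1$. The increments total at most $1$. So the right side is at least $cW_T-\kappa(H+1)$. ∎

### B.5 Minimax optimality (Theorem 3)

Relabel the curves in decreasing order of their original stopping times $\sigma_t$. Break ties in increasing order of $\phi_t(\sigma_t)$. We claim that, for each $j$,
$$
\sum_{i\le j}\big(\phi_i(\sigma_j)-1\big)\le K-1. \tag{15}
$$

Lemma 1 at time $\sigma_j$ gives this bound for the sum over $\{i:\sigma_i>\sigma_j\}$. Letting $\tau\uparrow\sigma_j$ gives it for the sum over $\{i:\sigma_i\ge\sigma_j\}$. Between these two index sets, the terms are added in increasing order. The intermediate partial sums are therefore convex, and obey the same bound. This proves (15).

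Now run any causal mask in the new order, and let $j\le t$ and $\tau<\sigma_t$. Strict monotonicity and (15) give
$$
S_j(\tau)<\delta_b(j+K-1)=b_j,\qquad D_j(\tau)<\delta_b\phi_j(\sigma_j)\le\delta .
$$
So token $t$ is unmasked until time $\sigma_t$. The minimax statement follows because reordering keeps each curve in its class. ∎

### B.6 Exact enforcement (Proposition 4)

When $w_tD_t$ reaches $\delta$, token $t$ stops. When $S_m$ reaches $b_m$, all of the first $m$ tokens stop. Thus the flow stays in $\mathcal C$, and it ends after finitely many such events.

If no prefix constraint is tight at the end, every token has reached its threshold. Then $S_T=T\delta$, which is maximal.

Otherwise let $m$ be the last index with $S_m=b_m$. By monotonicity, no later prefix constraint was ever tight, so every later token reached its threshold. Hence $S_T=b_m+(T-m)\delta$. This value bounds $S_T$ on all of $\mathcal C$. ∎

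### B.7 Softmax example (Proposition 5)

*Step 1: the problem.* Fix a response $y^*$. At each of its $T$ states, the policy either continues along $y^*$ or chooses one alternative token. Generation is deterministic after an alternative. The reward is $-\xi$ on $y^*$ and $\xi$ elsewhere.

Let $\mu_t$ and $\pi_t$ be the probabilities of the alternative, with $\pi_t$ the sigmoid of its own logit. Put
$$
P=\prod_j(1-\mu_j),\qquad r_t=\prod_{j<t}(1-\mu_j),\qquad f_t=\prod_{j>t}(1-\mu_j).
$$
The advantage is $-2\xi(1-P)$ on $y^*$ and $2\xi P$ elsewhere.

*Step 2: the flow.* For $\pi_t>\mu_t$, the $t$-th term of the expected objective is
$$
2\xi r_t\Big(\mathbf 1[I_t]\,\big(\pi_tP-(1-\pi_t)f_t(1-P)\big)+(1-\pi_t)(1-f_t)P\Big),
$$
up to a constant. Its derivative in $\pi_t$ is $2\xi P/(1-\mu_t)$ if $I_t$ holds, and $-2\xi Pr_t(1-f_t)$ otherwise.

Rescale time by $2\xi P$. Let $G:(0,1)\to\mathbb R$ be an antiderivative of $p^{-2}(1-p)^{-2}$, which is an increasing bijection. Then
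$$
\frac{d}{d\tau}G(\pi_t)=
\begin{cases}
1/(1-\mu_t)&\text{if $I_t$ holds strictly},\\
-r_t(1-f_t)\in\big[-\sum_j\mu_j,\ 0\big]&\text{if $I_t$ fails}.
\end{cases}
$$
The first rate also applies at the starting point. On the boundary of $I_t$ we allow any intermediate rate, as is usual for discontinuous flows. The argument below applies to every such solution.

*Step 3: the rollout policy.* Let $\ell_t=\delta/w_t<1$, and fix $C>\max_tG(\ell_t)-G(\delta_b)$. For large $N$, set $\tau_t=N+C(T-t)$ and choose $\mu_t$ with
$$
(1-\mu_t)\big(G(\mu_t+\ell_t)-G(\mu_t)\big)=\tau_t .
$$
The left side is continuous and diverges as $\mu_t\downarrow0$. So we may take $\mu_t\to0$ as $N\to\infty$. Without a mask, token $t$ reaches $D_t=\ell_t$ exactly at time $\tau_t$.

*Step 4: every token reaches its threshold.* We show by induction on $t$ that token $t$ is unmasked before time $\tau_t$. For $j<t$ and $\tau\le\tau_t\le\tau_j-C$, the induction hypothesis gives, for large $N$,
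$$
G(\pi_j(\tau))\le G(\mu_j+\ell_j)-C<G(\delta_b).
$$
Thus $D_j<\delta_b$ for all $j<t$. So $I_t$ holds strictly as long as $D_t<\ell_t$, which completes the induction.

After time $\tau_t$, the divergence $D_t$ cannot exceed $\ell_t$. Up to time $\tau_1$, the value $G(\pi_t)$ falls by at most $CT\sum_j\mu_j$, which tends to $0$. Hence $D_t(\tau_1)\to\ell_t$ for every $t$.

Finally, $P\to1$ and
$$
L'_\mu(\pi)=2\xi P\sum_t\frac{D_t}{1-\mu_t}\ \longrightarrow\ 2\xi\sum_t\ell_t .
$$
Taking $N$ large proves the proposition. ∎

### B.8 Stationary speeds (Proposition 6)

By (4), the first $t$ tokens evolve independently of $T$. Let $Y_t(\tau)=(S_t(\tau)-b_t)/\delta_b$, with $Y_0=1-K$. This function of $\tau$ is concave, nondecreasing, and constant for $\tau\ge K$.

Let $g(\tau)=\mathbb E\min\{K,v_1\tau\}$. It is continuous and concave, with $g(0)=0$ and $g(K)=K$. So $g(\tau_*)=1$ for a unique $\tau_*\in(0,K)$. Fix rationals $0<\tau_-<\tau_*<\tau_+<K$. All the estimates below hold almost surely.

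We always have $D_t(\tau)/\delta_b\le\min\{K,v_t\tau\}$, with equality when $Y_t(\tau)<0$. The ergodic theorem therefore gives $Y_t(\tau_-)<0$ for all large $t$, and then
$$
Y_t(\tau_-)=t\,(g(\tau_-)-1)+o(t). \tag{16}
$$

Let $t\in\{0,\dots,T\}$ be the last index with $Y_t(\tau_+)<0$. Concavity gives
$$
Y_t(K)\le \frac{K\,|Y_t(\tau_-)|}{\tau_+-\tau_-}.
$$
Every later token has stopped by time $\tau_+$. Hence, uniformly in $t$,
$$
Y_T(K)-Y_t(K)\le\sum_{t<j\le T}\big(\min\{K,v_j\tau_+\}-1\big)\le T\,(g(\tau_+)-1)+o(T).
$$

Combining these bounds with (16) and $Y_T(K)\ge Y_T(\tau_-)$ yields
$$
g(\tau_-)-1\le\liminf_T\frac{Y_T(K)}{T}\le\limsup_T\frac{Y_T(K)}{T}\le K\,\frac{1-g(\tau_-)}{\tau_+-\tau_-}+g(\tau_+)-1 .
$$
Let $\tau_-\uparrow\tau_*$ and then $\tau_+\downarrow\tau_*$. This gives $Y_T(K)/T\to0$, which is the claim. ∎
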